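\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}

\title[When is testing a tree easier?]{When is testing a phylogenetic tree easier than finding it? Sharp bounds on sequence length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aligned sequences can be used to find the evolutionary tree of $n$ species, or to check a tree that has been proposed. Steel, Sz\'ekely and Mossel proved that checking needs $\Omega(\log n)$ sites under a finite-state Markov model, and they asked how many are needed when edges are long. We prove that, for every reversible model and every common edge length $\ell$, testing and reconstructing need the same number of sites up to a constant factor, and we give a formula for this number. For short edges we also find the leading constant for testing. It shows that testing becomes significantly easier than reconstructing if $\ell$ tends to $0$ as $n$ grows. Finally, for the random cluster model, we determine the order of the sequence length needed for testing throughout the range that was left open.
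\end{abstract}

\maketitle

\section{Introduction}

Evolutionary trees are usually inferred from aligned sequences, whose sites are modelled as independent runs of a Markov process on the tree. Sequences are of limited length, so it matters how quickly the required number of sites grows with the number $n$ of species.

For reconstruction, this question has a long history. Polynomially many sites suffice when edge lengths lie in a fixed interval \cite{logs}. Order $\log n$ sites suffice for discretized lengths below the Kesten--Stigum bound \cite{dmr, mos, roch, rs}, and for some models on balanced trees they suffice beyond it \cite{mrs}. Beyond that bound, polynomially many sites are necessary if the leaves of a deep tree lose all information about its root \cite{mos, mrs}. The infinite-state `random cluster model' has a similar transition at substitution probability $\frac12$ \cite{cluster}.

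Much less is known about testing, where a tree is proposed and one must decide whether it generated the data. The closest work is that of Steel, Sz\'ekely and Mossel \cite{ssm}. They showed that a finite-state model needs $\Omega(\log n)$ sites even if all edges have the same length. They also showed that $O(1)$ sites suffice for the random cluster model if the substitution probabilities lie in a fixed interval $[a,b]$ with $0<a\le b<\frac12$. For both models, they left open the sequence length needed for testing with longer edges. Tests between two specified trees are studied in \cite{rs, teasing}. Tests of closeness in total variation, which do not concern the shape of the tree, are studied in \cite{choo}.

In this paper we strengthen the finite-state theorem of \cite{ssm} in two ways. First, in its setting of a common edge length $\ell$, we replace the bound $\log n$ by the exact order of growth. Testing and reconstructing both need a sequence length of order
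$$\max_{1\le m\le n}\ \eta_m^{-2}\log(2n/m),$$
where $\eta_m$ is the least information that a tree with at most $m$ leaves retains about its root. This holds for every reversible model and every $\ell$, critical values included, and the proof does not need to know where the transitions lie. For the two-state symmetric model the order is $\log n$ below the critical length, $\log^3n$ at it, and an explicit power of $n$ above it.

Second, for short edges we find the leading constant. If $\mu$ is the substitution rate, $\ell\to0$ and $\ell=n^{-o(1)}$, then testing needs
$$(1+o(1))\,\frac{\log n}{\mu\ell\log(1/\ell)}$$
sites. Reconstruction needs $\Omega(\ell^{-1}\log n)$, so the two tasks can be separated even with finitely many states.

For the random cluster model, we show that testing needs $\Theta(\log^3n)$ sites if $b=\frac12$, and $\Theta(n^{-2\log_2(2-2b)})$ sites if $b>\frac12$.

The next section gives a general lower bound for tests. Section~\ref{phy} contains the results on trees, and we end with some comments on what remains open.

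\section{Testing against many alternatives}

This section makes no reference to trees. Logarithms are natural unless a base is shown.

\subsection{Definitions: Accuracy and sequence length}

We use the framework of \cite{ssm}. We observe $k$ i.i.d.\ samples whose distribution depends on a discrete parameter, and possibly on a nuisance parameter. A {\em reconstruction method} guesses the discrete parameter. A {\em testing process} is also given a candidate value, and it should accept exactly when this is the true value. Either may be randomized. It has {\em accuracy} $1-\epsilon$ if it is correct with probability at least $1-\epsilon$, whatever the parameters and the candidate.

Fix $\epsilon\in(0,\frac12)$. Let $k_r$ and $k_t$ be the least values of $k$ for which reconstruction and testing, respectively, can have accuracy $1-\epsilon$. A reconstruction can be compared with the candidate, so $k_t\le k_r$.

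Our lower bounds for testing use the following lemma. Part (i) is a form of the second moment argument in \cite{ssm}, and Part (ii) is a truncated version.

\begin{lemma}\label{many}
Let $\PP_0,\dots,\PP_N$ be distributions on a finite set, where $\PP_i$ has density $Y_i$ with respect to $\PP_0$. Suppose that under $\PP_0$, conditional on some random variable $S$, the variables $Y_1,\dots,Y_N$ are independent with mean $1$. Let $Y_i^{(k)}$ be the product of the values of $Y_i$ on $k$ samples. Suppose that a test on $k$ samples accepts with probability at least $\beta>0$ higher under $\PP_0$ than under each other $\PP_i$. Then:
\begin{itemize}
\item[(i)] $k\max_i\Var_0(Y_i)\ge\log(1+4\beta^2N)$;
\item[(ii)] if $\PP_i(Y_i^{(k)}>M)\le\beta/2$ for all $i\ge1$, then $M\ge\beta^2N/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar Y$ be the average of the $Y_i^{(k)}$. Averaging the hypothesis over $i$ gives
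$$\beta\le\EE_0(1-\bar Y)_+=\tfrac12\EE_0|1-\bar Y|.$$

{\em Part (i).} The $Y_i^{(k)}$ are uncorrelated. With $v=\max_i\Var_0(Y_i)$, we get $4\beta^2\le\Var_0(\bar Y)\le((1+v)^k-1)/N\le(e^{kv}-1)/N$.

{\em Part (ii).} Let $W$ be the average of the variables $Y_i^{(k)}1\{Y_i^{(k)}\le M\}$, and let $W'\le1$ be its conditional mean given the $k$ values of $S$. Then $\EE_0(1-W')\le\beta/2$, and conditional independence gives $\EE_0(W-W')^2\le M/N$. Since $(1-\bar Y)_+\le(1-W')+|W-W'|$, we obtain $\beta\le\beta/2+\sqrt{M/N}$.
\end{proof}

\section{Testing and reconstructing phylogenetic trees}\label{phy}

The discrete parameter is now an unrooted binary tree with leaves labelled $1,\dots,n$, where $n\ge5$. The nuisance parameter gives each edge a length from a known set $\Lambda$. We write $k_t(n)$ and $k_r(n)$ for the two sequence lengths, and put $\beta=1-2\epsilon$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, $\Lambda$ and $\epsilon$, but not on $n$ or on the tree.

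A {\em finite-state model} is given by an irreducible, reversible rate matrix $R$ on $q\ge2$ states, with equilibrium distribution $\pi$. One vertex receives a state from $\pi$, an edge of length $t$ has transition matrix $P_t=e^{tR}$, and we observe the states at the leaves. Inner products and norms of functions of the state are taken in $L^2(\pi)$, and products of such functions are pointwise. Let $\lambda$ be the least nonzero eigenvalue of $-R$, and let $\mu=-\sum_s\pi(s)R_{ss}$.

In the {\em random cluster model}, edges are cut independently. An edge of length $t$ is cut with {\em substitution probability} $1-e^{-t}$. We observe the resulting partition of the leaves into blocks, which is called a {\em character}.

A {\em rooted tree} $A$ is either a single leaf or a root joined to two rooted trees, its {\em children}. We write $|A|$ for its number of leaves. In a finite-state model, let $\sigma$ be the root state and $X_A$ the leaf pattern, and define
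$$L_A(s)=\PP(\sigma=s\mid X_A)/\pi(s),\qquad \eta(A)=\EE\|L_A-1\|^2.$$
Thus $\eta(A)$ is the $\chi^2$-information between the root and the leaves. It is the trace of the operator $K_Ah=\EE[\langle L_A-1,h\rangle(L_A-1)]$, which satisfies $\langle h,K_Ah\rangle=\Var\,\EE[h(\sigma)\mid X_A]$. In the random cluster model, let $\eta(A)$ be the probability that the root remains connected to some leaf.

Given $\ell>0$, let $\eta_m$ be the least value of $\eta(A)$ over rooted trees with at most $m$ leaves and all edges of length $\ell$. Ignoring one child $A_1$ of $A$ cannot increase $\eta$, and it leaves $\EE\|P_\ell(L_{A_2}-1)\|^2$ or $e^{-\ell}\eta(A_2)$, according to the model. Both are at least $c\,\eta(A_2)$. Taking $A_2$ to be the smaller child gives
\begin{equation}\label{double}
\eta_{2m}\ge c\,\eta_m .
\end{equation}

\subsection{At any fixed edge length, testing is as hard as reconstructing}\label{fixed}

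Our main result is the following.

\begin{theorem}\label{main}
Take any finite-state model and any $\ell>0$, and let $\Lambda=\{\ell\}$. Then
$$c\,\Phi(n)\le k_t(n)\le k_r(n)\le C\,\Phi(n),\quad\text{where}\quad\Phi(n)=\max_{1\le m\le n}\frac{\log(2n/m)}{\eta_m^2}.$$
\end{theorem}

{\bf Remark:} The term $m=1$ is the bound of \cite[Theorem 3.1]{ssm}. Like that bound, the lower bound here applies to every set $\Lambda$ that contains $\ell$.

The proof needs two lemmas. Given a rooted tree $Z$, take four copies $Z_1,\dots,Z_4$ with distinct leaf labels. Join their roots by five {\em central} edges of length $\ell$, forming a tree $G$ of shape $Z_1Z_2|Z_3Z_4$ or a tree $G'$ of shape $Z_1Z_3|Z_2Z_4$. Let $Q$ and $Q'$ be the distributions of one site on $G$ and $G'$.

\begin{lemma}\label{four}
In a finite-state model, $\sum_u(Q'(u)-Q(u))^2/Q(u)\le C\eta(Z)^2$.
\end{lemma}

\begin{proof}
Let $\tau$ be the joint distribution of the four root states in $G$, and put $x_i=L_{Z_i}-1$. With respect to the product of the four marginal distributions, $Q$ has density
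$$\Psi=\sum_{s_1,\dots,s_4}\tau(s_1,\dots,s_4)\prod_{i=1}^4(1+x_i(s_i)).$$
All entries of $P_\ell$ are positive, so $\tau\ge c\,\pi^{\otimes4}$ and hence $\Psi\ge c$. When the product is expanded, the linear terms vanish, since $\tau$ has marginals $\pi$ and $\langle x_i,1\rangle=0$. The $x_i$ are bounded, so $|\Psi-1|\le C\sum_{i<j}\|x_i\|\|x_j\|$. Under the product distribution this gives $\EE(\Psi-1)^2\le C\eta(Z)^2$. The same holds for the density $\Psi'$ of $Q'$, and the sum in the lemma equals $\EE[(\Psi'-\Psi)^2/\Psi]$.
\end{proof}

For the upper bound we compare estimates of ancestral states, as in \cite{dmr, mos}. The difficulty is that two subtrees might be informative about different features of the state. We overcome it by extending both to the same shape.

\begin{lemma}\label{measure}
In either model, let $A$ and $B$ be known rooted trees, each with at most $m$ leaves, whose roots are joined by a path with an unknown number $d\ge1$ of edges. Let all edges have length $\ell$. Then $\min\{d,4\}$ can be found from $k$ sites with error probability at most $2\exp(-ck\eta_m^2)$.
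\end{lemma}

\begin{proof}
Consider first a finite-state model. Define $U(A,B)$ recursively. If one of $A,B$ is a leaf, it is the other tree. Otherwise its children are $U(A_1,B_1)$ and $U(A_2,B_2)$, where the $A_i$ and $B_i$ are the children of $A$ and $B$. The tree $U=U(A,B)$ has fewer than $2m$ leaves, and it arises from each of $A$ and $B$ by growing trees from leaves. By simulating the process on the added edges, we can turn the data on $A$ and $B$ into data on two copies of $U$ joined by the same path.

Let $\kappa\ge\eta_{2m}/q$ be the largest eigenvalue of $K_U$, with unit eigenvector $h$. Since $K_U1=0$, we have $\langle h,1\rangle=0$. The statistic $\phi=\langle L_U,h\rangle/\kappa$ satisfies
$$\EE[\phi\mid\sigma=s]=\EE[\phi L_U(s)]=h(s),\qquad\EE\phi^2=1/\kappa.$$
Let $V$ be the product of the values of $\phi$ on the two copies. Then $\EE V=\psi(d):=\langle h,P_{d\ell}h\rangle$. The joint distribution of the two root states is at most $C\,\pi\otimes\pi$, so $\EE V^2\le C/\kappa^2\le C/\eta_m^2$ by (\ref{double}).

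In the random cluster model, let $V$ be the indicator that some block meets both $A$ and $B$, divided by $\eta(A)\eta(B)$. Then $\EE V=\psi(d):=e^{-d\ell}$ and $\EE V^2\le1/\eta_m^2$.

In both cases $\psi$ is a known convex combination of a fixed finite set of decreasing exponentials. So it is decreasing, and $\psi(d)-\psi(d+1)\ge c$ for $d\le3$. By Chebyshev's inequality, the mean of $V$ over a batch of $\lceil C/\eta_m^2\rceil$ sites identifies $\min\{d,4\}$ with probability at least $\frac34$. A majority vote over disjoint batches, with Hoeffding's inequality, gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\em Lower bound.} By (\ref{double}), it suffices to treat the terms of $\Phi(n)$ with $m\le n/5$. Choose $Z$ attaining $\eta_m$, and put $N=\lfloor n/(5m)\rfloor$. Take a path and $N$ copies of $G$. In each copy, identify one leaf of $Z_1$ with its own interior vertex of the path. The result has at most $N(4m-1)+2\le n$ leaves. Add further path vertices with pendant leaves until there are exactly $n$, and call this binary tree $\T_0$. Let $\T_i$ be obtained by changing the $i$th copy of $G$ to $G'$. Then $\T_i\ne\T_0$.

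We may give the test the states $S$ on the path as extra data. The density $Y_i$ of one site under $\T_i$, with respect to $\T_0$, is then $Q'/Q$ evaluated on the $i$th copy. Given $S$, these densities are independent with mean $1$. Lemmas~\ref{many}(i) and~\ref{four}, applied with candidate $\T_0$, give
$$Ck_t(n)\,\eta_m^2\ge\log(1+4\beta^2N)\ge c\log(2n/m).$$

{\em Upper bound.} We reconstruct the true tree $\T$ by merging subtrees. To match the factor $\log(2n/m)$, we must apply Lemma~\ref{measure} to large subtrees only a few times. We first describe the method assuming that every application gives the right answer.

We maintain a collection $\F$ of pendant rooted subtrees of $\T$ whose leaf sets partition the leaves. We also keep a table of the values $\min\{d,4\}$, where $d$ is the number of edges between the roots of two members. Initially $\F$ consists of the single leaves, and the whole table is measured.

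The {\em anchor} of a member is the neighbour of its root that lies outside it. Two members have $d=2$ if their anchors coincide, and $d=3$ if their anchors are adjacent. Call a vertex {\em free} if it lies in no member and is not an anchor. Call a member {\em exposed} if its anchor has a free neighbour. Every anchor has degree three, so the table shows which members are exposed.

While $|\F|\ge4$, choose two members with a common anchor and least total size $m$, breaking ties by a fixed rule. Merge them into a new member $A$, and let $z$ be its anchor. If $z$ was already the anchor of a member $B$, the table shows this. Then $A$ and $B$ are at distance $2$, and the other entries for $A$ are copied from $B$. Otherwise $z$ was free, so any member within distance $3$ of $A$ was exposed before the merge. We measure $A$ against the remaining members that were exposed, and enter $4$ for the rest. When three members remain, joining them at one vertex gives $\T$.

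We now count the measurements. The value of $m$ never decreases, so at each step all members have at most $m$ leaves. Each of the three branches at a free vertex contains two members with a common anchor, and hence at least $m$ leaves. At most $n/m$ vertices of $\T$ have this property. Indeed, the edges with at least $m$ leaves on each side form a subtree with at most $n/m$ endpoints, and these vertices are its branch points. So at most $6n/m$ members are exposed. Also, each step that makes measurements uses up one such vertex $z$, which never becomes free again. The steps with $2^i\le m<2^{i+1}$ therefore make at most $6(n/2^i)^2$ measurements. The case $i=0$ of this bound covers the initial table.

The measurements made in an error-free run are determined by $\T$, and the first error of an actual run must occur at one of them. So we may use the same $k$ sites throughout. By Lemma~\ref{measure} and (\ref{double}), if $k\ge C_1\Phi(n)$ then the failure probability is at most
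$$\sum_{2^i\le n}12\,(n/2^i)^2\exp(-ck\eta_{2^i}^2)\le\sum_{2^i\le n}3\,(2n/2^i)^{2-cC_1}.$$
This is less than $\epsilon$ for a large enough constant $C_1$.
\end{proof}

\subsection{Long edges force a faster rate of growth}

We next evaluate $\Phi(n)$. Put $w=e^{-2\lambda\ell}$ in a finite-state model, and $w=e^{-\ell}$ in the random cluster model. Define
$$\gamma=-\log_2(2w),\qquad
\kappa_m=\begin{cases}1,&\gamma<0;\\ 1/\log_2(2m),&\gamma=0;\\ m^{-\gamma},&\gamma>0.\end{cases}$$
In a finite-state model, $\gamma=0$ is the Kesten--Stigum bound. Call $\ell$ {\em solvable} if $\inf_m\eta_m>0$. Every rooted tree can be grown into a complete binary tree, so this is the usual condition that the leaves of deep complete trees retain information about the root.

\begin{theorem}\label{rates}
In the setting of Theorem~\ref{main}, the following statements hold for $k_t(n)$, and likewise for $k_r(n)$.
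\begin{itemize}
\item[(i)] If $\ell$ is solvable, then $k_t(n)=\Theta(\log n)$. Otherwise $k_t(n)/\log n\to\infty$.
\item[(ii)] If $\ell$ is not solvable and $\gamma>0$, then $k_t(n)=\Theta(n^{2\gamma})$.
\item[(iii)] For the two-state symmetric model, $k_t(n)$ is $\Theta(\log n)$ if $\gamma<0$, $\Theta(\log^3n)$ if $\gamma=0$, and $\Theta(n^{2\gamma})$ if $\gamma>0$.
\end{itemize}
\end{theorem}

{\bf Remark:} The logarithmic rate for $\gamma<0$ is already known from \cite{dmr, roch, ssm}. The recent preprint \cite{potts} shows that, for the four-state symmetric (Jukes--Cantor) model, no length with $\gamma\ge0$ is solvable. Given that result, Part (ii) applies to this model for all $\gamma>0$. None of our proofs depends on it.

The estimates in the next lemma are of a familiar kind. The weighting in Part (i) comes from \cite{ekps, lyons, mp}. For expansions and critical decay as in Part (ii), see \cite{jm, pp}. We give proofs because we need bounds in terms of the number of leaves that are exact up to constants.

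\begin{lemma}\label{decay}
\mbox{}
\begin{itemize}
\item[(i)] In either model, if no edge of $A$ is longer than $\ell$, then $\eta(A)\ge c\,\kappa_{|A|}$.
\item[(ii)] We have $\eta_m\le C\kappa_m$ in the random cluster model and in the two-state symmetric model. The same holds in any finite-state model if $\gamma>0$ and $\ell$ is not solvable.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Part (i).} For a probability distribution $\alpha$ on the leaves, let $\alpha(v)$ be the mass at or below a vertex $v$. Let $|v|$ be the number of edges from the root to $v$, and let $t_v$ be their total length. Choose $\alpha$ to minimize $\sum_v\alpha(v)^2w^{-|v|}$, and call the minimum $\En$.

In a finite-state model, let $\nu$ be a unit eigenfunction of $-R$ for $\lambda$. Put $\phi=\sum_x\alpha(x)e^{\lambda t_x}\nu(\sigma_x)$, where $\sigma_x$ is the state at leaf $x$. Writing $x\wedge y$ for the last common ancestor of two leaves, we have
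$$\EE[\phi\,\nu(\sigma)]=1,\qquad\EE\phi^2=\sum_{x,y}\alpha(x)\alpha(y)e^{2\lambda t_{x\wedge y}}\le\En.$$
By Cauchy--Schwarz, $\eta(A)\ge\langle\nu,K_A\nu\rangle\ge1/\En$. In the random cluster model, let $\phi$ be the sum of $\alpha(x)e^{t_x}$ over the leaves connected to the root. Then $\EE\phi=1$ and $\EE\phi^2\le\En$, so again $\eta(A)\ge\PP(\phi>0)\ge1/\En$.

For a leaf, $\En=1$. If the children of $A$ have values $\En_1$ and $\En_2$, then
$$\En=1+w^{-1}(\En_1^{-1}+\En_2^{-1})^{-1}\le1+2^\gamma\sqrt{\En_1\En_2}.$$
The geometric mean of the sizes of the children is at most $|A|/2$. Induction therefore gives $\En\le1/(1-2^\gamma)$ if $\gamma<0$, and $\En\le1+\log_2|A|$ if $\gamma=0$. If $\gamma>0$, put $z=1/(2^\gamma-1)$. Then $\En+z\le2^\gamma\sqrt{(\En_1+z)(\En_2+z)}$, so $\En+z\le(1+z)|A|^\gamma$.

{\em Part (ii).} We may assume that $\gamma\ge0$. Let $\eta=\eta(A)$, and let $\eta'$ be the value for the tree obtained by joining two copies of $A$ to a new root. In the random cluster model, $\eta'=2w\eta-w^2\eta^2$.

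In a finite-state model, let $x$ and $y$ be independent copies of $P_\ell(L_A-1)$, and put $u=\langle x,y\rangle$. These are bounded, $\EE x=0$, $\EE\|x\|^2\le w\eta$ and $1+u\ge c$. Bayes' rule gives
$$\eta'=\EE\frac{H}{1+u}=\EE H-\EE[Hu]+\EE\frac{Hu^2}{1+u},\qquad H=\|x+y+xy-u\|^2.$$
Terms that are linear in $x$ or in $y$ have mean zero. Hence $\EE H=2\EE\|x\|^2+\EE\|xy-u\|^2\le2w\eta+C\eta^2$. Since $H=\|x\|^2+\|y\|^2+O(\|x\|\|y\|)$, the same observation gives $\EE[Hu]=O(\eta^2)$. The last term is also $O(\eta^2)$, so
$$\eta'\le2w\eta\,(1+C\eta).$$
Suppose that $2w<1$ and $\ell$ is not solvable. Start from a fixed tree with $2w(1+C\eta)<1$, and double it repeatedly. The values of $\eta$ decrease geometrically, so the product of the factors $1+C\eta$ converges. After $i$ doublings, $\eta\le C(2w)^i=C2^{-\gamma i}$, as required.

In the two-state symmetric model, $x=\xi\nu$ and $y=\zeta\nu$, where $\nu=\pm1$ and $\xi,\zeta\in(-1,1)$ have symmetric distributions with second moment $w\eta$. Averaging over their signs gives
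$$\eta'=\EE\frac{\xi^2+\zeta^2-2\xi^2\zeta^2}{1-\xi^2\zeta^2}\le\EE(\xi^2+\zeta^2-\xi^2\zeta^2)=2w\eta-w^2\eta^2.$$
So in this model and in the random cluster model, each doubling multiplies $\eta$ by at most $2^{-\gamma}$. If $\gamma=0$, it increases $1/\eta$ by at least $\frac14$. Starting from a leaf gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}]
If $\ell$ is solvable, then $\Phi(n)=\Theta(\log n)$. Otherwise, taking $m=\lfloor\sqrt n\rfloor$ shows that $\Phi(n)/\log n\to\infty$. In Parts (ii) and (iii), Lemma~\ref{decay} gives $\eta_m=\Theta(\kappa_m)$, so $\Phi(n)$ has the stated order. Now apply Theorem~\ref{main}.
\end{proof}

\subsection{With short edges, testing is easier}\label{short}

The constants in Theorem~\ref{main} depend on $\ell$. We now show that this is unavoidable, by finding the leading term of $k_t(n)$ for small $\ell$. Edge lengths may now be unequal and unknown. In this subsection, constants do {\em not} depend on $\ell$.

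\begin{theorem}\label{sharp}
Fix a finite-state model, $r\ge1$ and $\delta\in(0,1)$. There are $\ell_0,c,C>0$ such that the following holds for all $\ell\le\ell_0$, all $n\ge5$ and all $\Lambda$ with $\ell\in\Lambda\subseteq[\ell,r\ell]$. With $J=\log n/\log(1/\ell)$,
$$\max\{c,\ (1-\delta)J-C\}\le\mu\ell\,k_t(n)\le(1+\delta)J+C,$$
whereas $\mu\ell\,k_r(n)\ge c\log n$.
\end{theorem}

{\bf Remark:} If $\ell\to0$ and $J\to\infty$, then $k_t(n)\sim J/(\mu\ell)$, whatever the value of $\epsilon$. In all cases $k_r(n)/k_t(n)\ge c\min\{\log n,\log(1/\ell)\}$. The bound on $k_r(n)$ is a standard coupon-collecting argument (compare \cite{cluster}), included for the comparison.

The test needs a small family of checks, chosen from the candidate alone, that exposes every other tree. We obtain it from a combinatorial lemma. This plays the role of the common-subtree lemma of \cite{ssm}, and its cases are related to the `collisions' of \cite{dmr}.

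Let $\T$ be the candidate, let $\T^*\ne\T$ be the true tree with its edge lengths, and let $\Delta>0$. Root $\T$ in the middle of an edge, and call the subtree below a vertex a {\em clade}. Distances between disjoint clades are measured between their roots, in the unrooted tree. Call a clade {\em sound} if its leaves induce the same unrooted tree in $\T^*$ as in $\T$, and no edge of the tree induced in $\T^*$ is longer than $\Delta$. Here vertices of degree two are suppressed and lengths are added.

Leaves are sound, and the whole of $\T$ is not. Fix a minimal unsound clade, with children $F_1$ and $F_2$. Let $F_i^*$ be the subtree of $\T^*$ spanned by the leaves of $F_i$. If $F_i$ is not a leaf, its two root edges together correspond to one path in $F_i^*$, the {\em top path}. Each other edge of $F_i$ corresponds to a path of its own, and all these paths have length at most $\Delta$.

A {\em probe} is a leaf of some $F_i$, or a clade properly contained in some $F_i$. Each probe thus has a rooted {\em copy} in $\T^*$, of the same shape and with edge lengths at most $\Delta$. Several copies are {\em separate} if they are disjoint and the subtree spanned by their roots meets each copy only at its root.

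\begin{lemma}\label{witness}
At least one of the following holds.
\begin{itemize}
\item[(i)] Two probes that are at most four edges apart in $\T$ have separate copies whose roots are more than $\Delta$ apart.
\item[(ii)] Four probes $A,A',B,B'$, with $A$ and $A'$ siblings in $\T$, have separate copies whose roots are pairwise at most $5\Delta$ apart. Moreover, in $\T^*$ the path between the roots of $A$ and $A'$ shares an edge with the path between the roots of $B$ and $B'$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $F_1^*$ meets $F_2^*$. Choose clades $H_i\subseteq F_i$ whose spans in $\T^*$ meet, with least total size. Neither is a leaf, since their leaf sets are disjoint. Let $A,A'$ be the children of $H_1$, and $B,B'$ those of $H_2$. The span of each $H_i$ consists of the copies of its children and a path of length at most $2\Delta$ between their roots. By minimality, these copies miss the other span. So the two paths meet at a vertex interior to both. This vertex has degree three, so they share an edge, and (ii) holds.

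Otherwise, consider the shortest path from $F_1^*$ to $F_2^*$, with ends $y_i\in F_i^*$. Suppose it is longer than $\Delta$. For each $i$, take $F_i$ if it is a leaf, and otherwise a child of $F_i$ whose copy does not contain $y_i$. These two probes satisfy (i).

Finally, suppose this path has length at most $\Delta$. If $F_i$ is not a leaf, then $y_i$ has degree two in $F_i^*$. If each $F_i$ were a leaf or had $y_i$ on its top path, their parent clade would be sound. So we may assume that $y_1$ lies inside the path corresponding to an edge from the root of a probe $H$ to its child $A$. Let $A'$ be the other child of $H$, and let $B$ be the sibling of $H$. If $F_2$ is a leaf, let $B'=F_2$. Otherwise let $B'$ be the probe at the lower end of the path containing $y_2$, taking either end for the top path. The four copies are separate, and their roots are at most $5\Delta$ apart. Both paths in (ii) contain the segment from $y_1$ to the root of the copy of $H$.
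\end{proof}

We also need an estimate of the root state that does not use edge lengths. We use a variant of Fitch's rule \cite{fitch}. A leaf reports its state. An interior vertex reports a state $s$ if both children report $s$, or if one reports $s$ and the other is blank. Otherwise it is blank.

\begin{lemma}\label{fitch}
Suppose that, from any state, each edge of a rooted tree changes the state with probability at most $y\le\frac1{25}$. Then, given any root state, the root reports that state with probability at least $1-6y$.
\end{lemma}

\begin{proof}
We show by induction that the root reports a wrong state with probability at most $y$, and is blank with probability at most $5y$. Given the root state, the reports of the two children are independent. Each names a different state with probability at most $2y$, and is blank with probability at most $5y$. So the root is wrong with probability at most $4y^2+20y^2\le y$, and blank with probability at most $4y+25y^2\le5y$.
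\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Write $\omega=\log(1/\ell)$ and $j=\mu\ell k$. Throughout, $\ell_0$ is taken small enough in terms of the other constants.

{\em Lower bound for testing.} Use the trees $\T_0,\dots,\T_N$ of Section~\ref{fixed}, with $Z$ a single leaf and $N=\lfloor n/5\rfloor$. A site has no substitution on $G$ or $G'$ with probability $1-O(\ell)$. So the variational distance between $Q$ and $Q'$ is $O(\ell)$, and distinguishing $\T_0$ from $\T_1$ already requires $j\ge c$.

Let $\xi=\max\{0,\log(Q'/Q)\}$, evaluated at a pattern generated on $G'$. By irreducibility $Q\ge\ell^C$ everywhere, so $\xi=O(\omega)$. We distinguish four kinds of history.
\begin{itemize}
\item With no substitution, the pattern has $Q\ge c$, so $\xi=O(\ell)$.
\item A single substitution on a pendant edge has probability $O(\ell)$. The pattern has $Q\ge c\ell$ and $Q'=O(\ell)$, so $\xi=O(1)$.
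\item A single substitution on the interior edge has probability at most $\mu\ell$. The same pattern arises on $G$ from two pendant substitutions. So $Q\ge c\ell^2$ and $\xi\le\omega+C$.
\item Two or more substitutions have probability $O(\ell^2)$.
\end{itemize}
Hence $\EE\xi\le\mu\ell(\omega+C)$ and $\EE\xi^2\le C\ell\omega^2$. By Chebyshev's inequality, Lemma~\ref{many}(ii) applies with $\log M=j(\omega+C)+C\omega\sqrt j$. It gives
$$j(1+C/\omega)+C\sqrt j\ge J-C.$$
The left side is at most $(1+\delta)j+C$, so $j\ge(1-\delta)J-C$.

{\em Lower bound for reconstruction.} In $\T_0$, change each copy of $G$ to $G'$ independently with probability $\frac12$. Generate substitutions by thinning a Poisson process of rate $\bar\mu=\max_s|R_{ss}|$. With probability $e^{-\bar\mu\ell k}$, independently for each copy, its interior edge receives no Poisson point at any site. The data then carry no information on the shape of that copy. So $1-\epsilon\le(1-\frac12e^{-\bar\mu\ell k})^N$. This gives $e^{-\bar\mu\ell k}\le\min\{2\epsilon,2/N\}$, and hence $j\ge c\log n$.

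{\em The test.} For disjoint clades $A$ and $B$, let $D(A,B)$ be the event that, at a given site, their roots do not both report the same state. Suppose that in the true tree they have separate copies at distance $t$, with edge lengths at most a sufficiently small $y$. The two root states differ with probability of order $\min\{t,1\}$. So Lemma~\ref{fitch} gives
\begin{equation}\label{disagree}
c_0\min\{t,1\}\le\PP(D(A,B))\le C_0(t+y),
\end{equation}
where $c_0\le C_0$ depend only on $R$. Put $\Delta=C_1\ell\omega$ and $C_2=24C_0C_1/c_0$, and suppose that $j\ge(1+\delta)J+C_3$. The large constants $C_1$ and $C_3$ are chosen below. We reject $\T$ if any of the following occurs for disjoint clades.
\begin{itemize}
\item[($R_1$)] $A$ and $B$ are at most four edges apart, and $D(A,B)$ occurs at $c_0\Delta k/2$ or more sites.
\item[($R_2$)] $A$ and $B$ are more than $C_2\omega$ edges apart, and $D(A,B)$ occurs at $12C_0\Delta k$ or fewer sites.
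\item[($R_3$)] $A,A',B,B'$ are pairwise at most $C_2\omega$ edges apart, $A$ and $A'$ are siblings, and $D(A,A')\cap D(B,B')$ occurs at $j'=(1-\delta/4)j$ or more sites.
\end{itemize}

Suppose $\T$ is the true tree. By (\ref{disagree}), the expected count is at most half the threshold in ($R_1$), and at least twice the threshold in ($R_2$). Also $\Delta k\ge(C_1/\mu)\log(n/\ell)$. For large $C_1$, Chernoff's bound shows that each pair causes rejection with probability at most $e^{-c\Delta k}\le(\ell/n)^3$. There are at most $4n^2$ pairs.

In ($R_3$), condition on the state at the parent of $A$ and $A'$. Then $D(A,A')$ has probability $O(\ell)$ and is independent of $D(B,B')$. By (\ref{disagree}), their intersection has probability $p=O(\ell^2\omega)$. So a given quadruple causes rejection with probability at most
$$(ekp/j')^{j'}\le(C\ell\omega)^{j'}\le\ell^{(1-\delta/2)j}\le n^{-1}\ell^{C_3/2}.$$
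There are fewer than $n$ sibling pairs, and at most $3\cdot2^{C_2\omega}$ choices for each of $B$ and $B'$. This makes at most $n\ell^{-C_4}$ quadruples, where $C_4$ depends only on $C_2$. If $C_3\ge2C_4+2$, the total probability of rejection is $O(\ell)$, which is less than $\epsilon$.

Now suppose that $\T^*\ne\T$, and apply Lemma~\ref{witness}. In case (i), the expected count in ($R_1$) is at least twice the threshold, by (\ref{disagree}). In case (ii), if two of the four probes are more than $C_2\omega$ edges apart in $\T$, their expected count in ($R_2$) is at most half the threshold. In either situation we reject with probability at least $1-(\ell/n)^3$.

Otherwise the four probes are examined in ($R_3$). The subtree of $\T^*$ spanned by their roots has total length $O(\Delta)$. With probability at least $(1-O(\Delta))\mu\ell$, it carries exactly one substitution, this lies on the shared edge, and all four reports are correct. Both $D(A,A')$ and $D(B,B')$ then occur. So the expected count is at least $(1-\delta/8)j$. By Chernoff's bound we reject with probability at least $1-e^{-c\delta^2j}$, which exceeds $1-\epsilon$ for large $C_3$.
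\end{proof}

\subsection{The random cluster model has no $O(1)$ test from $\frac12$ onwards}

We now treat the parameters excluded from the $O(1)$ bound of \cite{ssm}. As in that result, the substitution probabilities are unknown and may vary over an interval.

\begin{theorem}\label{cluster}
In the random cluster model, let the substitution probabilities range over $[a,b]$, where $0<a\le b<1$. Then
$$k_t(n)=\begin{cases}\Theta(\log^3n),&b=\frac12;\\ \Theta\big(n^{-2\log_2(2-2b)}\big),&b>\frac12.\end{cases}$$
If $a=b\ge\frac12$, then $k_r(n)$ has the same order.
\end{theorem}

Here $\Lambda=[f,\ell]$, where $a=1-e^{-f}$ and $b=1-e^{-\ell}$, so that $\gamma=-\log_2(2-2b)$. Lemma~\ref{four} fails in this model, because some characters are possible on $G'$ and impossible on $G$. The next lemma shows that such characters are rare.

\begin{lemma}\label{rare}
Let $\rho=\eta(Z)$. There is a distribution $Q''$, within variational distance $\rho^4$ of $Q'$, such that $Q''\le CQ$ and $\sum_{u:Q(u)>0}(Q''(u)-Q(u))^2/Q(u)\le C\rho^2$.
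\end{lemma}

\begin{proof}
Generate characters $\chi$ on $G$ and $\chi'$ on $G'$, using the same cuts inside the four copies of $Z$. Call a copy {\em live} if its root is connected to one of its leaves. Put $\chi''=\chi$ if all four copies are live, and $\chi''=\chi'$ otherwise. The distribution $Q''$ of $\chi''$ is within $\rho^4$ of $Q'$. If at most one copy is live then $\chi''=\chi$, so $\sum_u|Q''(u)-Q(u)|\le12\rho^2$.

Fix the cuts inside the copies, and suppose that at most three are live. Then at most one block of $\chi'$ meets more than one copy. The same character arises on $G$ if we keep exactly the central edges needed to connect the copies that this block meets, or none if there is no such block. That choice has probability at least $\min\{b,1-b\}^5$. Hence $Q''\le CQ$, and the sum in the lemma is at most $C\sum_u|Q''(u)-Q(u)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cluster}]
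{\em Lower bound.} Use the trees $\T_0,\dots,\T_N$ of Section~\ref{fixed}. Reveal the character within each copy of $G$, and the cuts on all remaining edges. These are independent, and they determine the data. Suppose that $k\eta_m^4\le\beta/2$. Replacing $Q'$ by $Q''$ then changes each acceptance probability by at most $\beta/2$, so Lemma~\ref{many}(i) applies with $\beta/2$ in place of $\beta$. Therefore
$$k_t(n)\ge c\min\{\eta_m^{-4},\ \eta_m^{-2}\log(2n/m)\}\qquad(m\le n/5).$$
Now use Lemma~\ref{decay}(ii), with $m=\lfloor\sqrt{n/5}\rfloor$ if $b=\frac12$ and $m=\lfloor n/5\rfloor$ if $b>\frac12$.

{\em Reconstruction when $a=b$.} The method of Section~\ref{fixed} uses only (\ref{double}) and Lemma~\ref{measure}, so $k_r(n)\le C\Phi(n)$. By Lemma~\ref{decay}, this has the stated order.

{\em The test.} For disjoint clades $A,B$ of the candidate $\T$, consider the event that some block meets both. Let $\hat p(A,B)$ be its observed frequency and $p^*(A,B)$ its true probability. A choice of edge lengths on $\T$ predicts the probability $p(A,B)=\eta(A)\eta(B)e^{-d(A,B)}$, where $d(A,B)$ is the length of the path between the roots. Fix a small $\delta\le\frac15$. We accept if some choice of lengths in $[f,\ell]$ satisfies
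$$|\hat p(A,B)-p(A,B)|\le2\delta\,\eta(A)\eta(B)\quad\text{for all disjoint clades }A,B.$$

Let $m(A)$ be the size of the smaller child of $A$, with $m(A)=1$ for a leaf. By Lemma~\ref{decay}(i) applied to that child, $\eta(A)\ge\theta(A):=c\,\kappa_{m(A)}$ for every choice of lengths. At most $2n/m$ clades have $m(A)\ge m$. By Chernoff's bound, the inequalities
\begin{equation}\label{conc}
|\hat p(A,B)-p^*(A,B)|\le\delta\big(p^*(A,B)+\theta(A)\theta(B)\big)
\end{equation}
therefore all hold, except with probability at most
$$\sum_{m,m'}\frac{8n^2}{mm'}\exp(-c\delta^2k\kappa_m\kappa_{m'}),$$
where $m$ and $m'$ run over the powers of two up to $n$. If $\gamma=0$, this is less than $\epsilon$ for $k\ge C\log^3n$. If $\gamma>0$ and $k\ge Cn^{2\gamma}$, each term is at most $8z\exp(-cC\delta^2z^\gamma)$, where $z=n^2/(mm')\ge1$. At most $i+1$ terms have $2^i\le z<2^{i+1}$, so the sum is again less than $\epsilon$ for large $C$.

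Assume (\ref{conc}). If $\T$ is the true tree, its true lengths lead to acceptance. Suppose instead that $\T^*\ne\T$ and that some choice of lengths is accepted. Combining the two inequalities gives first $p^*\le2\eta(A)\eta(B)$, and then
\begin{equation}\label{close}
|p^*(A,B)-p(A,B)|\le5\delta\,\eta(A)\eta(B).
\end{equation}

Consider the probes of Lemma~\ref{witness}, with $\Delta=5\ell$, and let $\eta^*$ and $d^*$ refer to their copies. We claim that $\eta^*(A)=(1+O(\delta))\eta(A)$ for every probe. For a leaf, both values are $1$. Otherwise let $A$ have children $A_1,A_2$ and sibling $A'$. Let $z_i$ be the probability that the root of $A$ is connected to a leaf of $A_i$. Then
$$\eta(A)=z_1+z_2-z_1z_2,\qquad z_1^2=\frac{p(A_1,A_2)\,p(A_1,A')}{p(A_2,A')},$$
and symmetrically for $z_2$. The same identities hold for the copies, with $p^*$ in place of $p$. The clades $A_1,A_2,A'$ are at most three edges apart in $\T$, so (\ref{close}) gives $p^*=(1+O(\delta))p$ for these pairs. Thus each $z_i$ changes by a factor $1+O(\delta)$. Since $z_i\le\eta(A)$, the claim follows.

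By the claim and (\ref{close}), any two probes with separate copies satisfy
$$e^{-d^*(A,B)}=e^{-d(A,B)}+O(\delta).$$
For small $\delta$ this excludes case (i) of Lemma~\ref{witness}, where $d\le4\ell$ and $d^*>5\ell$. In case (ii) all six values of $d^*$ are at most $25\ell$, so $d=d^*+O(\delta)$. As $A$ and $A'$ are siblings, $d(A,A')+d(B,B')$ is the least of the three sums obtained by pairing the four probes. But the corresponding paths in $\T^*$ share an edge, so $d^*(A,A')+d^*(B,B')$ exceeds one of the other two sums by at least $2f$. For small $\delta$ this is a contradiction, so $\T$ is rejected.
\end{proof}

\section{Concluding comments}

In each case above where testing is easier, a wrong candidate meets patterns that it can hardly explain. With short edges, such a pattern costs one substitution on the true tree and two on the candidate. Each occurrence then contributes about $\log(1/\ell)$ to the log-likelihood ratio, and about $\log n$ is needed in total. In the random cluster model, one such pattern is conclusive. From $b=\frac12$ onwards, however, conclusive patterns become too rare to help. In Lemma~\ref{rare} they have probability at most $\rho^4$, while connections between two subtrees have probability of order $\rho^2$.

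The upper bound in Theorem~\ref{main} assumes equal edge lengths, because Lemma~\ref{measure} extends two subtrees to a common one. We have not shown that $k_r(n)=O(k_t(n))$ for every reversible model when lengths range over an interval. Likewise, for $a<b$, Theorem~\ref{cluster} determines only the sequence length for testing.

Finally, Theorem~\ref{sharp} gives the leading constant only in the limit of short edges. It would be interesting to know whether $k_t(n)/\log n$ converges for each fixed solvable length, and to find its limit.

\end{document}
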